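# Robust Bearing Rigidity and Almost Global Stabilization of Thick Formations with False Bearing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bearing-only formation control normally presupposes that the prescribed bearings are consistent. This paper treats the case where many of them are false, the rest are exact, and no agent knows which are which. We consider *thick* frameworks in $\mathbb R^d$, $d\ge2$. These are covered by overlapping patches of comparable size, each visible from a core that is not concentrated near a line. Examples include fine range-limited lattices and random geometric graphs in boxes of any aspect ratio.

We normalize each term of the projection law of Zhao and Zelazo to unit length. The resulting law reaches the exact target shape in finite time from every initial shape except its point reflection. It does so while an adversary falsifies, and keeps changing, a small constant fraction of the constraints at every agent. This fraction depends on neither the size nor the diameter of the network. If the target points do not cluster, the graph may be thinned at random to logarithmic degree, and any fixed fraction below one of the constraints may also be replaced by independent symmetric outliers of bounded density. A dual law tolerates the same faults in the measurements, from a half-space of initial conditions. Within a natural class of edge-additive laws, both the projection structure and the half-space restriction are necessary.

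We assume a global frame and that the two ends of an edge use the same datum. Solutions are generalized in the sense of Filippov, and collisions are not excluded.

## I. Introduction

In bearing-only formation control, the target is described by directions between neighbors, and directions are all that the agents sense. Zhao and Zelazo [1] showed that the projection law

$$\dot p_i=-\sum_{j\in\mathcal N_i}P_{g_{ij}}g_{ij}^* \tag{1}$$

almost globally stabilizes any infinitesimally bearing rigid target in any dimension, provided that neighbors do not collide. Their analysis builds on the planar work [2]. Later papers obtained finite-time convergence [3], tracking [4], and error bounds under disturbances [5]. These results require feasible constraints, meaning that one configuration satisfies all of them.

This paper studies what happens when feasibility fails grossly. A target recorded by cameras contains mismatches, and a transmitted target can be tampered with. The same issue arises in bearing-based localization [6], where the constraints are measured directions and the states are position estimates. We ask whether a memoryless distributed law can still find the target exactly, and from almost any initial shape.

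The closest earlier work concerns centralized recovery of camera locations. Exact recovery from corrupted directions was proved for the convex programs ShapeFit [7] and LUD [8], [9], and for a triangle-based initialization [10]. Their probabilistic guarantees concern Gaussian locations on Erdős–Rényi graphs of degree at least of order $\sqrt{n\log n}$. In $\mathbb R^3$ the tolerated fraction of false directions per node tends to zero, the best order being $1/\sqrt{\log n}$ [10, Table 1]. Such graphs have bounded diameter, unlike the graphs of agents with limited sensing range. An angle-based objective was proposed in [11], without a recovery guarantee.

Our first contribution is a quantitative form of the unique shape theorem of [1] for thick frameworks (Theorems 1 and 2). It holds for all configurations, however far from the target. It implies that a subgraph of small degree can carry only a small share of the total angular error.

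Based on this, we prove that the normalized version of (1) is almost globally finite-time stable on thick frameworks, despite a constant fraction of adversarial, time-varying constraints at each agent (Theorem 4). For unclustered targets we then allow random sampling and random outliers (Theorem 5). If a fraction $q$ of the constraints is correct, expected degree of order $q^{-2}\log^2(2/q)\log n$ suffices. For fixed $q$ this order is optimal. The tolerances are small, but they do not depend on the diameter, whereas ShapeFit fails on a long corridor with at most one false bearing per agent (Remark 1). Our geometric hypothesis covers uniform samples from boxes. It does not cover Gaussian samples with fixed constants.

In the last part, the constraints are correct and the measurements are false. A dual law then converges from a half-space (Theorem 6). Theorem 7 shows that, in a natural class of laws, each type of fault dictates the direction of the control terms, and no nonzero law tolerates both types.

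Several ingredients are borrowed. The invariants and the Lyapunov function come from [1], [2]. Rescaling the terms of (1) to obtain finite-time convergence appears in [3]. Propagating errors through triangles is an idea of [7], where it is applied to a linear residual.

Section II develops the rigidity estimates. Sections III and IV treat false constraints and false measurements, respectively, and Section V concludes.

*Notations.* The agents form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge3$. A configuration $p\in\mathbb R^{dn}$ is *collision-free* if its points are distinct. Write $e_{ij}=p_j-p_i$, $g_{ij}=e_{ij}/\|e_{ij}\|$ and $P_x=I_d-xx^{\mathsf T}/\|x\|^2$. Sums over edges count each edge $k=(i,j)$ once, in an arbitrary orientation. The centroid is $\bar p$ and the scale is $s=\|p-\mathbf 1\otimes\bar p\|/\sqrt n$.

Stars refer to the target $p^*$, which is collision-free and has centroid zero. For $s>0$, let $\phi(p)\in[0,\pi]$ be the angle between $p-\mathbf 1\otimes\bar p$ and $p^*$. Thus $\phi=0$ describes the target shape and $\phi=\pi$ its point reflection. The letter $C$ denotes constants depending only on $d$ and on the parameter $K$ below.

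## II. Robust Bearing Rigidity in Arbitrary Dimensions

Let $\Gamma=(\mathcal V,\mathcal E)$ be the undirected graph of pairs that may carry a constraint. We identify a vertex with its target point when speaking of distances.

**Definition 1 (Thick Framework).** Let $N\ge1$ and $K\ge2$. The framework $\Gamma(p^*)$ is *$(N,K)$-thick with length $L$* if there are *patches* $U_\alpha\subseteq\mathcal V$ and *cores* $W_\alpha\subseteq U_\alpha$ with the following properties.

- (a) $|W_\alpha|\ge N$, $|U_\alpha|\le KN$, and $U_\alpha$ has diameter at most $1$. Each vertex belongs to at least one and at most $K$ patches.
- (b) Each edge lies in a patch. Each vertex of $W_\alpha$ is adjacent to all other vertices of $U_\alpha$.
- (c) For any line, at least half of $W_\alpha$ is at distance at least $1/K$ from it.
- (d) Call two patches *linked* if they share two vertices at distance at least $1/K$. Any two patches are joined by a chain of at most $L$ successively linked patches.

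The framework is *unclustered* if, in addition, every ball of radius $\tau\ge\sqrt{\log n/N}$ contains at most $K\tau^2N$ vertices of any one patch.

All degrees in $\Gamma$ lie between $N-1$ and $K^2N$. The patches serve only in the analysis, and the agents do not know them.

**Proposition 1 (Examples).** Let $\Omega\subset\mathbb R^d$ be a box with all sides at least $1/(2\sqrt d)$, and let $\Gamma$ join points at distance at most $1/2$.

- (a) If the target is $\Omega\cap\epsilon\mathbb Z^d$ with $\epsilon\le\epsilon_0(d)$, the framework is thick with $N\asymp\epsilon^{-d}$.
- (b) Suppose the target consists of $n$ independent uniform points of $\Omega$, with $n/\operatorname{vol}\Omega\ge C(d)\log n$. With probability at least $1-n^{-2}$, the framework is thick and unclustered with $N\asymp n/\operatorname{vol}\Omega$.

In both cases $K$ depends only on $d$, and $L\le C(1+\operatorname{diam}\Omega)$.

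*Proof.* See Appendix A. ∎

The smallest cube gives the complete graph, and an elongated box gives a corridor. The next assumption is in force through Theorem 6.

**Assumption 1.** The framework $\Gamma(p^*)$ is $(N,K)$-thick with length $L$.

For collision-free $p$, define the *misalignment* of a pair and the *local shape error* by

$$a_{ij}(p)=\|P_{e_{ij}}e_{ij}^*\|,\qquad D(p)=\sum_\alpha D_\alpha(p),$$

$$D_\alpha(p)=\inf_{\lambda\ne0,\ w\in\mathbb R^d}\ \sum_{i\in U_\alpha}\min\{1,\|\lambda p_i+w-p_i^*\|\}.$$

The misalignment is the sine of the bearing error times the *target* length of the edge. In $D$, each patch chooses its own scale and translation.

Given $\lambda$ and $w$, write $\delta_i=\lambda p_i+w-p_i^*$ and $\rho_i=\min\{1,\|\delta_i\|\}$. Since $\lambda e_{ij}=e_{ij}^*+\delta_j-\delta_i$, we have

$$a_{ij}=\|P_{e_{ij}}(\delta_j-\delta_i)\|. \tag{2}$$

**Lemma 1.** If $B\subseteq\mathcal E$ has maximum degree at most $b$, then $\sum_{k\in B}a_k(p)\le b\,D(p)$.

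*Proof.* Assign each edge of $B$ to one patch containing it. Within a patch, (2) and $a_{ij}\le1$ give $a_{ij}\le\rho_i+\rho_j$. Sum over the assigned edges, take the infimum over $\lambda,w$, and sum over the patches. ∎

The full edge set satisfies the reverse inequality.

**Theorem 1 (Robust Bearing Rigidity).** Let $c_0=1/(1152K^6)$. Every collision-free $p$ satisfies

$$\sum_{k\in\mathcal E}a_k(p)\ge c_0N\,D(p).$$

*Proof.* Fix a patch $U$ with core $W$. Set $a_{ii}=0$ and $A=\sum_{i\in U}\sum_{j\in W}a_{ij}$.

We first select a reference triangle. Draw $x,y,z$ independently and uniformly from $W$. By Definition 1(c), with probability at least $1/4$ we have $\|e_{xy}^*\|\ge1/K$ and $p_z^*$ is at distance at least $1/K$ from the line through $p_x^*,p_y^*$. Put

$$\epsilon_0=a_{xy}+a_{yz}+a_{zx},\qquad \epsilon_i=a_{ix}+a_{iy}+a_{iz},\qquad \Xi=\sum_{i\in U}(\epsilon_i+\epsilon_0).$$

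The mean of $\Xi$ is at most $3A/|W|+3|U|A/|W|^2\le6KA/N$. We can therefore fix a triangle with the two stated properties and $\Xi\le24KA/N$. Its sides are at most $1$, so its heights are at least $1/K^2$. Hence every line in $\mathbb R^d$ is at distance at least $\kappa=1/(2K^2)$ from one of its vertices.

We claim that, for any $\lambda\ne0$, any $w$, and any $i\in U\setminus\{x,y\}$ with $\epsilon_i\le\kappa/2$,

$$\|\delta_i\|\le\frac2\kappa\Big(\epsilon_i+\sum_{j\in\{x,y,z\}\setminus\{i\}}\|\delta_j\|\Big). \tag{3}$$

Consider the line through $p_i^*$ with direction $g_{ix}$. Some $j\in\{x,y,z\}$ has $\|P_{g_{ix}}e_{ij}^*\|\ge\kappa$, and this $j$ is neither $i$ nor $x$. Decomposing $e_{ij}^*$ along and across $g_{ij}$ gives

$$\kappa\le a_{ij}+\|P_{g_{ix}}g_{ij}\|.$$

So the sine of the angle between $g_{ix}$ and $g_{ij}$ is at least $\kappa/2$. The sine of the angle between lines obeys the triangle inequality. Together with (2), this yields

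$$\tfrac\kappa2\|\delta_i\|\le\|P_{g_{ix}}\delta_i\|+\|P_{g_{ij}}\delta_i\|\le a_{ix}+\|\delta_x\|+a_{ij}+\|\delta_j\|,$$

which proves (3).

If $\epsilon_0>\kappa/2$, then $D_\alpha\le|U|\le2\Xi/\kappa$. Otherwise, choose $\lambda$ so that $\lambda e_{xy}$ is the orthogonal projection of $e_{xy}^*$ on the line spanned by $e_{xy}$. This $\lambda$ is nonzero because $a_{xy}<\|e_{xy}^*\|$. Choose $w$ so that $\delta_x=0$. Then $\|\delta_y\|=a_{xy}$, and (3) gives $\|\delta_z\|\le2\epsilon_0/\kappa$.

Applying (3) to the remaining vertices, we obtain $\rho_i\le6(\epsilon_i+\epsilon_0)/\kappa^2$ for all $i\in U$. This bound is trivial when $\epsilon_i>\kappa/2$. In either case for $\epsilon_0$,

$$D_\alpha\le6\Xi/\kappa^2\le576K^5A/N.$$

Each pair of distinct vertices occurring in $A$ is an edge. It occurs at most twice per patch and in at most $K$ patches. Summing over the patches completes the proof. ∎

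We next pass from local to global shape. This is where the length $L$ enters.

**Theorem 2 (Quantitative Unique Shape).** Every collision-free $p$ satisfies

$$s^*\sin\phi(p)\le17KL\,D(p).$$

*Proof.* The target has diameter at most $L$, so $s^*\le L$. We may therefore assume $D<1/(8K)$. Choose $\lambda_\alpha,w_\alpha$ with patch errors $\epsilon_\alpha$ whose sum $\epsilon<1/(8K)$ is arbitrarily close to $D$. No truncation at $1$ is then active, and

$$\|\lambda_\alpha e_{ij}-e_{ij}^*\|\le\epsilon_\alpha\qquad(i,j\in U_\alpha).$$

If patches $\alpha,\beta$ are linked through $i,j$, then $\|\lambda_\alpha e_{ij}\|\ge1/(2K)$. Hence $|\lambda_\beta/\lambda_\alpha-1|\le2K(\epsilon_\alpha+\epsilon_\beta)$. Multiplying along a chain of distinct patches gives, for any two patches,

$$|\lambda_\beta/\lambda_\alpha-1|\le e^{4K\epsilon}-1\le8K\epsilon.$$

Let $\lambda$ be one of the $\lambda_\alpha$. It follows that $\|\lambda e_{ij}-e_{ij}^*\|\le17K\epsilon$ whenever $i,j$ share a patch. Any two vertices are joined by at most $L$ such pairs. So for a suitable $w$, every $\|\lambda p_i+w-p_i^*\|$ is at most $17KL\epsilon$. Finally,

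$$\sqrt n\,s^*\sin\phi=\min_{\lambda,w}\|\lambda p+\mathbf 1\otimes w-p^*\|\le17KL\epsilon\sqrt n.\qquad∎$$

## III. Bearing-Only Formation Control with False Constraints

The agents are single integrators in a global frame. An *assignment* $h$ gives each edge of $\Gamma$ a vector $h_{ij}=-h_{ji}$, which is either a unit vector or zero. A zero means that the edge is not used. The constraint is *correct* if $h_{ij}=g_{ij}^*$. Agents that receive conflicting values can compare them and discard the edge, which counts as one fault.

An adversary selects the assignment from a family $\mathcal H$. It may change its choice at any time and with full knowledge of the state.

**Problem 1.** Design the velocity of agent $i$ from its current bearings $g_{ij}$ and constraints $h_{ij}$ alone, so that $\phi(p(t))\to0$ whatever the adversary does.

### A. A Bearing-Only Control Law

Let $u(x,h)=P_xh/\|P_xh\|$, with $u(x,h)=0$ if $x=0$ or $P_xh=0$. The law is

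$$\dot p_i=v_i(p,h)=-\sum_{j:\,h_{ij}\ne0}u(g_{ij},h_{ij}). \tag{4}$$

It has no parameters and does not try to detect the false constraints.

Since (4) is discontinuous, a *solution* will mean an absolutely continuous curve with $\dot p\in\mathcal F(p)$ almost everywhere. Here $\mathcal F(p)$ is the convex hull of all limits of $v(p',h)$, where $p'\to p$ through collision-free configurations and $h$ varies in $\mathcal H$. This includes the Filippov solutions for every measurable strategy of the adversary. Solutions exist for all time because $v$ is bounded [12].

Define

$$f_k(x)=\langle e_k^*,u(x,h_k)\rangle,\qquad F(p,h)=\sum_{k\in\mathcal E}f_k(e_k).$$

**Lemma 2.** For collision-free $p$, the velocity $v(p,h)$ is orthogonal to $p$ and to all translations, and $\langle p^*,v\rangle=F(p,h)$. Moreover, $|f_k(e_k)|\le a_k(p)$ for any $h_k$, and $f_k(e_k)=a_k(p)$ if $h_k$ is correct.

*Proof.* The edge $k=(i,j)$ contributes $u(e_k,h_k)$ to $v_j$ and its negative to $v_i$. This vector has norm at most one and is orthogonal to $e_k$, which gives all the statements but the last. If $h_k=g_k^*$, then $f_k(e_k)=\|e_k^*\|\,\|P_{e_k}g_k^*\|=a_k$. ∎

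Thus the harm done by a false constraint is bounded by the misalignment of its edge *with the true target*. It does not depend on how wrong the constraint is, or on the current length of the edge.

### B. Formation Stability Analysis

**Definition 2 (Margin).** The family $\mathcal H$ has *margin* $\mu>0$ if $F(p,h)\ge\mu D(p)$ for all collision-free $p$ and all $h\in\mathcal H$.

**Theorem 3 (Almost Global Finite-Time Stability).** Suppose that $\mathcal H$ has margin $\mu$. Consider a solution of (4) with $s(0)>0$ and $\phi(p(0))\ne\pi$. Its centroid and scale are constant, and

$$p(t)=\mathbf 1\otimes\bar p(0)+\frac{s(0)}{s^*}\,p^*\qquad\text{for all }t\ge\frac{17\pi KLn\,s(0)}{\mu}.$$

*Proof.* The orthogonality relations in Lemma 2 are preserved by limits and convex combinations. Hence $\bar p$ and $s$ are constant.

By Definition 2 and Theorem 2,

$$\langle p^*,v\rangle\ge\frac{\mu s^*}{17KL}\sin\phi(p) \tag{5}$$

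at collision-free $p$. The right side is continuous where $s>0$, so (5) holds for every $v\in\mathcal F(p)$ along the solution. Since $\cos\phi=\langle p,p^*\rangle/(nss^*)$, we get

$$\frac{d}{dt}\cos\phi\ge\frac{\mu}{17KLns}\sin\phi$$

almost everywhere. Thus $\phi$ never increases, and $\dot\phi\le-\mu/(17KLns)$ as long as $0<\phi<\pi$. ∎

**Theorem 4 (Adversarial Constraints).** Let $\mathcal H$ consist of all assignments that are correct outside a subgraph of $\Gamma$ of maximum degree at most $c_0N/4$. The subgraph may depend on the assignment. Then $\mathcal H$ has margin $c_0N/2$, and Theorem 3 applies.

*Proof.* Let $B$ be the exceptional subgraph. By Lemma 2, Theorem 1 and Lemma 1,

$$F\ge\sum_{k\in\mathcal E}a_k-2\sum_{k\in B}a_k\ge\big(c_0N-c_0N/2\big)D.\qquad∎$$

In particular, a fraction $c_0/(4K^2)$ of the constraints of every agent may be false. This fraction is determined by $K$ alone. By Proposition 1(a), the theorem applies to arbitrarily large networks of a fixed, sufficiently large degree.

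**Remark 1 (Comparison with ShapeFit).** ShapeFit [7] minimizes $\sum_k\|P_{h_k}e_k\|/\sum_k\langle h_k,e_k\rangle$ over configurations with positive denominator. Take the lattice of Proposition 1(a) in $[0,\ell]\times[0,1]^{d-1}$, with a fixed spacing for which $c_0N/4\ge1$. In the right half, choose a matching of nearest neighbors that covers a fixed proportion of the agents. Give these edges constraints perpendicular to the true ones.

The ratio at $p^*$ is bounded below independently of $\ell$. Now collapse the right half to a point of the middle cross-section. Only the $O(1)$ crossing edges contribute to the numerator, while the denominator has order $\ell$. So ShapeFit misses the target for large $\ell$, although Theorem 4 applies for all $\ell$.

**Remark 2 (Noise).** Suppose that each correct constraint in Theorem 4 is replaced by a unit vector $\hat h$ with $\|\hat h-g_k^*\|\le\sigma$. Then

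$$\langle g_k^*,u(e_k,\hat h)\rangle\ge\|P_{e_k}\hat h\|-\sigma\ge\|P_{e_k}g_k^*\|-2\sigma,$$

so $F\ge c_0ND/2-\sigma K^2Nn$. Put $\underline D(p)=\liminf_{p'\to p}D(p')$. Since $\langle p,p^*\rangle$ is bounded, the long-run time average of $\underline D/n$ is at most $2K^2\sigma/c_0$. This local accuracy is also independent of $L$.

### C. Sparse Sensing and Random Outliers

We now allow most edges to be missing and most of the remaining constraints to be false.

**Assumption 2.** The framework is unclustered. For some $\omega,q\in(0,1]$, the vectors $h_k$, $k\in\mathcal E$, are independent, and $h_k$ is

- zero with probability $1-\omega$;
- correct with probability $\omega q$;
- an outlier with probability $\omega(1-q)$.

The law of an outlier may depend on $k$. It is invariant under $h\mapsto-h$ and has density at most $K$ with respect to the uniform probability measure on the sphere.

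Put $\Delta=\omega N$, which is the order of the expected degree. Since $u(x,h)$ is odd in $h$, outliers have no mean effect:

$$\mathbb E\,F(p,h)=\omega q\sum_{k\in\mathcal E}a_k(p).$$

The fluctuation must be bounded for all configurations at once. It must also be bounded relative to $D(p)$, which can be arbitrarily small.

**Proposition 2.** Under Assumption 2, suppose that $\eta=\sqrt{\log n/\Delta}\le1/2$. With probability at least $1-n^{-2}$, every collision-free $p$ satisfies

$$F(p,h)\ge\omega q\sum_{k\in\mathcal E}a_k(p)-C\eta\log(1/\eta)\,\Delta\,D(p).$$

*Proof.* See Appendix B. ∎

**Theorem 5 (Random and Adversarial Constraints).** There is $C_1=C_1(d,K)$ with the following property. Suppose that Assumption 2 holds and

$$\Delta\ge C_1\,q^{-2}\log^2(2/q)\,\log n. \tag{6}$$

Let $\mathcal H$ consist of all assignments that differ from the random assignment $h$ on a subgraph of $\Gamma$ of maximum degree at most $c_0q\Delta/8$. With probability at least $1-n^{-2}$, this family has margin $c_0q\Delta/2$.

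On this event, every solution of (4) with $s(0)>0$ and $\phi(p(0))\ne\pi$ reaches the target shape by time $34\pi KLn\,s(0)/(c_0q\Delta)$ and stays there.

*Proof.* The function $\eta\log(1/\eta)$ increases on $(0,1/e)$. For large $C_1$, condition (6) therefore gives

$$\eta\log(1/\eta)\le q\,(2+\log C_1)/\sqrt{C_1}.$$

Choose $C_1$ so that the error term in Proposition 2 is at most $c_0q\Delta D/4$. Theorem 1 then gives $F(p,h)\ge\frac34c_0q\Delta D$.

Changing $h_k$ changes $F$ by at most $2a_k$. By Lemma 1, the adversary lowers $F$ by at most $c_0q\Delta D/4$. The last statement follows from Theorem 3. ∎

For fixed $q$, both orders are optimal. When $\Gamma$ is complete and $N=n$, the correct edges form an Erdős–Rényi graph. If $q\Delta\le\frac12\log n$, then with high probability some agent has no correct constraint. Also, a budget equal to a large multiple of $q\Delta$ lets the adversary delete all correct constraints of a typical agent.

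## IV. Bearing-Only Formation Control with False Measurements

Suppose now that the agents know the true constraints but receive readings $m_{ij}=-m_{ji}$, some of which are false. We encode the faults by an assignment $h\in\mathcal H$:

$$m_{ij}=g_{ij}\ \text{ if }h_{ij}=g_{ij}^*,\qquad m_{ij}=h_{ij}\ \text{ otherwise.}$$

The families of Theorems 4 and 5 thus describe spoofed sensors, and sensors stuck at random values.

### A. A Dual Control Law

Exchanging the roles of measurement and constraint gives

$$\dot p_i=\sum_{j:\,m_{ij}\ne0}u(g_{ij}^*,m_{ij}). \tag{7}$$

A false reading equal to $g_{ij}^*$ has no effect in (7) and is encoded by $h_{ij}=0$. Solutions are defined as in Section III. Without faults, (7) is the subgradient flow of the ShapeFit objective $\sum_k\|P_{g_k^*}e_k\|$.

**Theorem 6 (False Measurements).** Suppose that $\mathcal H$ has margin $\mu$, and let $\lambda=\langle p(0),p^*\rangle/\|p^*\|^2$. Every solution of (7) satisfies

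$$p(t)=\mathbf 1\otimes\bar p(0)+\lambda p^*\qquad\text{for all }t\ge17KLn\,s(0)/\mu.$$

In particular, the target shape is reached whenever $\langle p(0),p^*\rangle>0$.

*Proof.* Let $p$ be collision-free and let $v$ be the right side of (7). Then $v$ is orthogonal to $p^*$ and to all translations, and

$$-\langle p,v\rangle=\sum_{h_k=g_k^*}\|P_{g_k^*}e_k\|+\sum_{h_k\ne g_k^*}\langle e_k,u(g_k^*,h_k)\rangle. \tag{8}$$

Consider $p^\epsilon=p^*-\epsilon p$, which is collision-free for small $\epsilon>0$. Since $u(e_k^\epsilon,h_k)\perp e_k^*-\epsilon e_k$, we have

$$f_k(e_k^\epsilon)/\epsilon=\langle e_k,u(e_k^\epsilon,h_k)\rangle.$$

As $\epsilon\to0$, this tends to the corresponding term of (8) unless $h_k=-g_k^*$. In that case it is nonpositive, and the term in (8) is zero. Hence

$$\limsup_{\epsilon\to0}F(p^\epsilon,h)/\epsilon\le-\langle p,v\rangle.$$

Let $p^\perp$ be the component of $p$ orthogonal to $p^*$ and to the translations. Then $\sin\phi(p^\epsilon)/\epsilon\to\|p^\perp\|/\|p^*\|$. Definition 2 and Theorem 2, applied to $p^\epsilon$, give

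$$\langle p^\perp,v\rangle=\langle p,v\rangle\le-\frac{\mu}{17KL\sqrt n}\,\|p^\perp\|.$$

These relations are preserved by limits and convex combinations. So $p-p^\perp$ is constant, and $\|p^\perp\|$ decreases at rate at least $\mu/(17KL\sqrt n)$ until it vanishes. Initially $\|p^\perp\|\le\sqrt n\,s(0)$. ∎

### B. Necessity of the Projection Structure

Consider the laws that add one term for each edge,

$$\dot p_i=-\sum_{j\in\mathcal N_i}\Phi(m_{ij},h_{ij}),\qquad \Phi(m,h)=\psi(\theta)\,u(m,h)+\zeta(\theta)\,m. \tag{9}$$

Here $m$ is the reading, $h$ is the constraint, $\theta$ is the angle between them, and $\psi,\zeta$ are continuous on $[0,\pi]$. The choices

$$(\psi,\zeta)=(\sin,0),\quad(1,0),\quad(\cos,-\sin),\quad(\sin,\cos-1)$$

give (1), (4), (7), and the law $\dot p_i=\sum_j(g_{ij}-g_{ij}^*)$ used in [4], respectively. We call $p^*$ an *equilibrium* if zero belongs to the Filippov set at $p^*$. The next result holds on any framework.

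**Theorem 7 (Necessity).** Suppose that $\Phi\not\equiv0$ and that $p^*$ is an equilibrium of (9) when all data are correct. Fix an edge $k$.

- (a) If $p^*$ remains an equilibrium for every false constraint on $k$, then $\zeta\equiv0$ and $\psi(0)\ne0$.
- (b) If $p^*$ remains an equilibrium for every constant false reading on $k$, then $\Phi(m,h)\perp h$ for all $m,h$. With correct constraints, $\langle p,p^*\rangle$ is then conserved. No solution with $\langle p(0),p^*\rangle\le0$ converges to a configuration of the target shape.
- (c) The hypotheses of (a) and (b) cannot both hold.

*Proof.* At $p^*$, each Filippov velocity is a sum of edge contributions, with $y_l$ at the head of edge $l$ and $-y_l$ at its tail. If the data on $l$ are correct, then $y_l=\zeta(0)g_l^*+y_l'$, where $y_l'\perp g_l^*$ and $\|y_l'\|\le|\psi(0)|$. Taking the inner product of a zero velocity with $p^*$ gives

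$$\sum_l\langle e_l^*,y_l\rangle=0. \tag{10}$$

When all data are correct, (10) forces $\zeta(0)=0$. Correct edges therefore contribute nothing to (10).

For (a), give $k$ a constraint at angle $\theta\in(0,\pi)$ from $g_k^*$. Then $y_k=\Phi(g_k^*,h_k)$, and (10) gives $\zeta(\theta)=0$. If also $\psi(0)=0$, all other $y_l$ vanish. Equilibrium then forces $y_k=0$, so $\psi\equiv0$, a contradiction.

For (b), we have $y_k=\Phi(m,g_k^*)$, and (10) gives $\psi(\theta)\sin\theta+\zeta(\theta)\cos\theta=0$ for all $\theta$. This says that $\Phi(m,h)\perp h$. Every edge term is then orthogonal to $e_l^*$, so $\langle p,p^*\rangle$ is constant. This quantity is positive at any configuration of the target shape.

For (c), the two conclusions together give $\zeta\equiv0$ and $\psi(\theta)\sin\theta\equiv0$, so $\Phi\equiv0$. ∎

In particular, one false constraint destroys the equilibrium of the unnormalized law (1). The half-space in Theorem 6 cannot be enlarged within the class (9).

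## V. Conclusions and Future Works

On thick frameworks, the normalized projection law finds the target exactly and almost globally, despite a constant fraction of adversarial constraints at each agent. On unclustered ones it also tolerates any fixed rate below one of symmetric random outliers, at logarithmic degree. The network diameter affects the bound on the convergence time but not the tolerance. The reason is that each control term is perpendicular to the current edge, so that errors can be compared patch by patch, each patch at its own scale.

The constants have not been optimized, and the best tolerance of (4) is unknown. The results do not provide collision avoidance. They also do not cover false edges outside $\Gamma$, directed sensing, or agents that disobey the law. Theorem 7 shows that tolerating false constraints and false measurements together requires a law outside the class (9).

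## Appendix

### A. Proof of Proposition 1

Partition $\Omega$ into congruent boxes, called cells, with sides between $1/(32\sqrt d)$ and $1/(16\sqrt d)$. For each cell, let the core consist of the target points in the cell. Let the patch consist of the target points within distance $1/2$ of every point of the cell.

A patch has diameter at most $1$, and its core is adjacent to all its other vertices. An edge lies in the patch of the cell containing its midpoint. Each vertex lies in a bounded number of patches, and each patch meets a bounded number of cells.

Divide each cell into $M^d$ equal subcells, where $M=M(d)$ is chosen below. Take $N$ to be a small constant multiple of the density of points. Then each cell has at least $N$ points, and each subcell has at most $C'NM^{-d}$ points, with $C'$ independent of $M$. In case (a) this holds for small $\epsilon$. In case (b) it follows from Chernoff's inequality and a union bound.

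Let $1/K$ be smaller than the sides of the subcells. The $1/K$-neighborhood of a line meets at most $C''M$ subcells of a cell, with $C''$ depending only on $d$. It therefore contains at most $C'C''NM^{1-d}$ core points, which is at most $N/2$ for large $M$. This proves Definition 1(c).

In particular, each core has two points at distance at least $1/K$. The patch of a cell contains the cores of the adjacent cells, so adjacent cells have linked patches. This proves Definition 1(d) and the bound on $L$.

Finally, in case (b), consider grid cubes of dyadic side $\tau$ between $\sqrt{\log n/N}$ and $1$. Polynomially many of them meet $\Omega$. Each has expected count at most $CN\tau^d\le CN\tau^2$, and $N\tau^2\ge\log n$. By Chernoff's inequality, all counts are at most $CN\tau^2$ with the required probability. A ball is covered by boundedly many cubes of comparable size, and radii of order one or more are covered by Definition 1(a). After enlarging $K$, the framework is unclustered. ∎

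### B. Proof of Proposition 2

The proof is a chaining argument with one-sided brackets, applied at each level of a layer-cake decomposition. We need two lemmas. The first adapts the relative deviation inequality of Vapnik and Chervonenkis [13].

**Lemma 3.** Fix a semialgebraic set $\mathcal A\subseteq\mathbb R^{4d+2}$, a number $A\ge1$, and a set $\mathcal E'\subseteq\mathcal E$. For $\delta\in\mathbb R^{dn}$ and $t,r\in\mathbb R$, put

$$Y(\delta,t,r)=\#\{k=(i,j)\in\mathcal E':(\delta_i,\delta_j,t,r,e_k^*,h_k)\in\mathcal A\}.$$

There is $C'=C'(\mathcal A,A,d)$ such that, with probability at least $1-n^{-A}$,

$$\big|\sqrt Y-\sqrt{\mathbb EY}\big|\le C'\sqrt{\nu\log n}$$

for all $\nu\ge1$ and all $(\delta,t,r)$ in which exactly $\nu$ of the $\delta_i$ are nonzero.

*Proof.* Let $Y'$ be the count for an independent copy $h'$. For fixed parameters, $\operatorname{Var}Y'\le\mathbb EY$, so $\mathbb E(\sqrt{Y'}-\sqrt{\mathbb EY})^2\le1$. Thus $|\sqrt{Y'}-\sqrt{\mathbb EY}|\le2$ with probability at least $3/4$. Apply this at a parameter where $h$ violates the claim. The failure probability is then at most $4/3$ times the probability that, for some parameter,

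$$|\sqrt Y-\sqrt{Y'}|>(C'-2)\sqrt{\nu\log n}.$$

Condition on the unordered pairs $\{h_k,h_k'\}$, and exchange their members independently at random. For a fixed support of size $\nu$, all the indicators in $Y$ and $Y'$ are determined by the signs of $O(n^2)$ polynomials of bounded degree in $d\nu+2$ variables. Now $M\ge v\ge2$ polynomials of degree at most $e$ in $v$ variables have at most $(50eM/v)^v$ sign patterns [14, Thm. 6.2.1]. Including the choice of support, there are $n^{O(\nu)}$ patterns.

For each pattern, $Y+Y'$ is unaffected by the exchanges, and $Y-Y'$ is a sum of at most $Y+Y'$ independent signs. Also $|\sqrt Y-\sqrt{Y'}|\le|Y-Y'|/\sqrt{Y+Y'}$ when $Y+Y'>0$. By Hoeffding's inequality, $|\sqrt Y-\sqrt{Y'}|>x$ has probability at most $2e^{-x^2/2}$. A union bound over the patterns and over $\nu$ completes the proof. ∎

**Lemma 4.** Let $\mathcal O$ be the ball of radius $r$ about $x\ne0$. Then

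$$\mathbb E\Big[\sup_{\mathcal O}f_k-\inf_{\mathcal O}f_k\Big]\le C\omega\,r/\|x\|.$$

*Proof.* Put $\vartheta=r/\|x\|$. Since $|f_k|\le1$, and $f_k=0$ when $h_k=0$, we may assume $\vartheta<1$. Then $\|P_y-P_x\|\le\vartheta$ for $y\in\mathcal O$. If $h_k$ is correct, $f_k(y)=\|P_ye_k^*\|$ varies by at most $2\vartheta$.

For an outlier $h$ and $d\ge3$, we have $\|u(y,h)-u(x,h)\|\le2\vartheta/\|P_xh\|$, and $1/\|P_xh\|$ is integrable over the sphere.

For $d=2$, the event $\|P_xh\|\le\vartheta$ has probability at most $C\vartheta$. Outside it, $P_yh\ne0$ throughout $\mathcal O$. Then $u(y,h)=\pm y^\perp/\|y\|$ with a constant sign, and it varies by at most $4\vartheta$. ∎

*Proof of Proposition 2.* Assign each edge to one patch containing it. Fix a patch $U$ with assigned edges $\mathcal E'$. For $\delta\in(\mathbb R^d)^U$, set

$$\rho_i=\min\{1,\|\delta_i\|\},\qquad R=\sum_{i\in U}\rho_i,\qquad f_k^0=f_k(e_k^*+\delta_j-\delta_i).$$

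We will prove that, simultaneously for all patches and all $\delta$,

$$\sum_{k\in\mathcal E'}f_k^0\ge\sum_{k\in\mathcal E'}\mathbb Ef_k^0-C\eta\log(1/\eta)\,\Delta R. \tag{11}$$

This suffices. Indeed, for $\delta_i=\lambda p_i+w-p_i^*$ with $\lambda\ne0$, we have $f_k^0=f_k(e_k)$ and $\mathbb Ef_k^0=\omega q\,a_k$. Take the infimum of $R$ over $\lambda,w$ and sum over the patches.

Because $u(x,h)\perp x$, we have throughout

$$|f_k(x)|\le\min\{1,\|x-e_k^*\|\}. \tag{12}$$

*Step 1: Brackets.* For $r>0$, let $\mathcal B_r(\xi)=\{\xi\}$ if $\|\xi\|>r$. Otherwise let $\mathcal B_r(\xi)$ be the closed ball of radius $r$ about the origin. Define

$$f_k^r=\inf\{f_k(e_k^*+\xi_j-\xi_i):\ \xi_i\in\mathcal B_r(\delta_i),\ \xi_j\in\mathcal B_r(\delta_j)\}.$$

Then $f_k^r\le f_k^0$, and $f_k^r$ is nonincreasing in $r$. Setting to zero all $\delta_i$ of norm at most $r$ changes neither $f_k^r$ nor $f_k^{2r}$. The number of remaining entries is $S(r)=\#\{i:\|\delta_i\|>r\}$, and

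$$\int_0^1S(\tau t)\,dt\le R/\tau\qquad(0<\tau\le1). \tag{13}$$

For a level $t\in(0,1)$, let $\chi_t(y)=\mathbf 1[y>t]-\mathbf 1[y<-t]$. This function is nondecreasing in $y$, and $y=\int_0^1\chi_t(y)\,dt$ for $|y|\le1$. Put $\tau_\ell=2^{-\ell}$, and let $J\ge1$ be the largest integer with $\tau_J\ge\eta$. For $1\le\ell\le J$, define

$$Z_\ell(t)=\sum_{k\in\mathcal E'}\chi_t(f_k^{\tau_\ell t}),\qquad Z_\infty(t)=\sum_{k\in\mathcal E'}\chi_t(f_k^0),\qquad \beta_\ell(t)=\mathbb E[Z_\infty(t)-Z_\ell(t)].$$

Thus $Z_1\le\dots\le Z_J\le Z_\infty$.

*Step 2: Bias.* We show that

$$\int_0^1\beta_\ell(t)\,dt\le C\tau_\ell\Delta R. \tag{14}$$

Write $\tau=\tau_\ell$. Consider an edge, oriented so that $\|\delta_i\|\ge\|\delta_j\|$; the orientation does not affect $f_k^0$ or $f_k^r$.

If $t\ge2\rho_i$, then (12) shows that $\chi_t(f_k^0)=\chi_t(f_k^{\tau t})=0$. If $t<2\rho_i$, then $\mathcal B_{\tau t}(\delta_i)=\{\delta_i\}$. In this case either $f_k^{\tau t}=f_k^0$, or $\|\delta_j\|\le\tau t$. If the latter holds, both values lie between the infimum and supremum of $f_k$ on the ball $\mathcal O$ of radius $2\tau\rho_i$ about $p_j^*-p_i^*-\delta_i$. Hence

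$$\int_0^1\big[\chi_t(f_k^0)-\chi_t(f_k^{\tau t})\big]dt\le\sup_{\mathcal O}f_k-\inf_{\mathcal O}f_k.$$

By (12), $|f_k|\le2\rho_i$ on $\mathcal O$. Together with Lemma 4, this bounds the mean of the right side by

$$C\omega\rho_i\min\{1,\ \tau/\|p_j^*-p_i^*-\delta_i\|\}.$$

The framework is unclustered and $\tau\ge\eta\ge\sqrt{\log n/N}$. So for every $y\in\mathbb R^d$,

$$\sum_{j\in U}\min\Big\{1,\frac{\tau}{\|p_j^*-y\|}\Big\}\le\int_0^1KN\min\Big\{1,\frac{\tau^2}{\sigma^2}\Big\}\,d\sigma\le2KN\tau.$$

Summing over $j$ and then over $i$ proves (14).

*Step 3: Fluctuations.* By the Tarski–Seidenberg theorem, sets defined by first-order formulas over the reals are semialgebraic. Each of the conditions

$$f_k^r>t,\qquad f_k^r<-t,\qquad f_k^{2r}\le t<f_k^r,\qquad f_k^{2r}<-t\le f_k^r$$

therefore has the form required by Lemma 3, with a set $\mathcal A$ depending only on $d$. There are at most $Kn$ patches. With probability at least $1-n^{-2}$, Lemma 3 holds for all four conditions in all patches. We work on this event.

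Apply the lemma to $\delta$ with its entries of norm at most $r$ set to zero. Each count $Y$, with mean $\bar Y$, satisfies

$$\bar Y-C\sqrt{\bar Y S(r)\log n}\ \le\ Y\ \le\ \bar Y+C\sqrt{\bar Y S(r)\log n}+CS(r)\log n. \tag{15}$$

For the values of $r$ used below, (15) also holds when $S(r)=0$, since the counts then vanish by (12).

The quantity $Z_1(t)$ is the difference of the first two counts at $r=t/2$. Every counted edge has $h_k\ne0$ and an endpoint with $\|\delta_i\|>t/2$. Both means are therefore at most $K\Delta S(t/2)$. Since $\sqrt{\Delta\log n}=\eta\Delta$ and $\log n\le\eta\Delta$, (15) and (13) give

$$\int_0^1(Z_1-\mathbb EZ_1)\,dt\ge-C\eta\Delta R. \tag{16}$$

For $\ell<J$, the increment $I_\ell=Z_{\ell+1}-Z_\ell$ is the sum of the last two counts at $r=\tau_{\ell+1}t$. Their means are at most $\beta_\ell(t)$. By (15), the Cauchy–Schwarz inequality, (13) and (14),

$$\int_0^1(I_\ell-\mathbb EI_\ell)\,dt\ge-C\Big(\log n\int_0^1\beta_\ell\,dt\int_0^1S(\tau_{\ell+1}t)\,dt\Big)^{1/2}\ge-C\eta\Delta R. \tag{17}$$

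*Step 4: Summation.* Combining (16), (17) and (14), we obtain

$$\sum_{k\in\mathcal E'}f_k^0\ge\int_0^1Z_J\,dt\ge\int_0^1\mathbb EZ_J\,dt-CJ\eta\Delta R\ge\sum_{k\in\mathcal E'}\mathbb Ef_k^0-C(\tau_J+J\eta)\Delta R.$$

Since $\tau_J<2\eta$ and $1\le J\le\log_2(1/\eta)$, this proves (11). ∎

## References

[1] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Automatic Control*, vol. 61, 2016. arXiv:1408.6552.

[2] E. Schoof, A. Chapman, and M. Mesbahi, "Bearing-compass formation control: A human-swarm interaction perspective," *Proc. American Control Conference*, 2014.

[3] M. H. Trinh, D. Mukherjee, D. Zelazo, and H.-S. Ahn, "Finite-time bearing-only formation control," *Proc. IEEE Conference on Decision and Control*, 2017.

[4] S. Zhao, Z. Li, and Z. Ding, "Bearing-only formation tracking control of multiagent systems," *IEEE Trans. Automatic Control*, vol. 64, 2019.

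[5] Y.-B. Bae, S.-H. Kwon, Y.-H. Lim, and H.-S. Ahn, "Distributed bearing-based formation control and network localization with exogenous disturbances," arXiv:2007.07458.

[6] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.

[7] P. Hand, C. Lee, and V. Voroninski, "ShapeFit: Exact location recovery from corrupted pairwise directions," *Comm. Pure Appl. Math.*, vol. 71, 2018. arXiv:1506.01437.

[8] O. Özyeşil and A. Singer, "Robust camera location estimation by convex programming," *Proc. CVPR*, 2015.

[9] G. Lerman, Y. Shi, and T. Zhang, "Exact camera location recovery by least unsquared deviations," *SIAM J. Imaging Sciences*, vol. 11, 2018. arXiv:1709.09683.

[10] S. Li, Y. Shi, and G. Lerman, "Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization," arXiv:2511.02329.

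[11] B. Zhuang, L.-F. Cheong, and G. H. Lee, "Baseline desensitizing in translation averaging," *Proc. CVPR*, 2018.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[14] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.
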